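# Quantum–classical query separation for nondegenerate Gibbs sampling in a fixed Gevrey ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the query complexity of sampling from $e^{-\beta V}$ on $\mathbb T^d$ when $d$ and a $t$-Gevrey ball containing $V$ are fixed and $L=\log\beta\to\infty$. We assume that the Hessian of $V$ is at least $\beta^{-1/4}$ at its lowest minima. For every potential in the ball, this holds with high probability after adding a vanishing random field. For all $t\ge1$, including the analytic case $t=1$, the classical complexity with exact derivatives of any fixed order is $L^{td}$, up to a factor $\log L$. The quantum complexity with $\Theta(L^3)$-bit queries is $L^{td/2+O(1)}$, where the $O(1)$ is an absolute constant. A classical algorithm with an arbitrary local oracle needs $\Theta(L^{(t-1)d})$ queries. For large $d$, quantum value queries therefore beat every local oracle when $t>2$ and lose to the best one when $t<2$. The same bounds hold for global minimization without any Hessian assumption.

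## Motivation

Olivucci et al. [1] separate quantum from classical Gibbs sampling on the torus. For densities with $\max\rho/\min\rho=\alpha$, they show that a classical algorithm with any local oracle needs $\Omega(\alpha)$ queries, while about $\sqrt\alpha$ quantum gradient queries suffice (see also [2, 3]). Their hard instances are compactly supported bumps with Gevrey radius roughly $\alpha^{-1/d}$. The smoothness class thus deteriorates as $\alpha$ grows, and analytic potentials are excluded by the identity theorem.

Cooling a physical system does not make its potential rougher. We therefore ask: *if the Gevrey ball is held fixed and only the temperature changes, does a separation remain, and for which Gevrey orders?*

In this regime interpolation already gives a classical sampler with $\mathrm{polylog}\,\beta$ queries, so a bound of $\sqrt\alpha=e^{\Theta(\beta)}$ is of no use. Neither is Grover search on a grid that resolves the wells, since such a grid has $\beta^{\Omega(d)}$ points. We obtain a nearly quadratic speedup by searching a much smaller set: the homotopy paths that lead to the complex critical points of Taylor polynomials of $V$.

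For finitely differentiable potentials, classical sampling rates were studied by Holzmüller and Bach [4], and Goćwin [5] proved a quadratic quantum speedup for maximization. Those complexities are powers of the inverse accuracy. Xu et al. [6] give classical lower bounds for noiseless optimization in kernel classes, including analytic ones. Larger quantum speedups are known for specially constructed high-dimensional families [7]. We know of no earlier quantum speedup for low-temperature sampling or global minimization over a fixed analytic ball in fixed dimension.

## Setting and main result

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Fix $d\geq1$, $t\ge1$ and $C,r>0$, and let $\mathcal G=\mathcal G^t(C,r)$ be the set of smooth $V:\mathbb T^d\to\mathbb R$ with
$$|\partial^\gamma V|\le C(\gamma!)^t r^{-|\gamma|}\quad\text{for all multi-indices }\gamma .$$
Implicit constants may depend on $d,t,C,r$. We take $\beta$ large and write $L=\log\beta$ and $\pi_V\propto e^{-\beta V}$.

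A point $x$ is *low* if $V(x)<\min V+L^2/\beta$, and a *well* is a low local minimizer. The instance class is
$$\mathcal G_\beta=\{V\in\mathcal G:\ \nabla^2V\succeq\beta^{-1/4}I\text{ at every well}\}.$$
No further condition is placed on the number of wells, the barriers, or the other critical points. A *sampler* must be within total variation distance $1/10$ of $\pi_V$ for every $V\in\mathcal G_\beta$. We count queries in the worst case, and computation between queries is free.

All oracles refer to $V$, so they do not supply the partition function.

- A *$k$-jet oracle* returns the derivatives of order at most $k$ at the query point. Classical algorithms receive exact real numbers.
- Its *$b$-bit quantum version* is $|x,u\rangle\mapsto|x,u\oplus J(x)\rangle$ for $x\in(2^{-b}\mathbb Z/\mathbb Z)^d$. The entries of $J(x)$ are multiples of $2^{-b}$ within $2^{-b}$ of the true ones. The algorithm must work for every such $J$.
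- A *local oracle*, as in [1], returns any function of $x$ and the germ of $V$ at $x$. Its quantum version has finitely many query points and answers.

**Theorem 1.** *The following bounds hold for sampling on $\mathcal G_\beta$.*

(i) *(Classical, finite jets) Every randomized sampler needs $\Omega\big(L^{td}/((k+1)^d\log L)\big)$ exact $k$-jet queries. Conversely, $O(L^{td})$ value queries suffice.*

(ii) *(Quantum upper bound) A quantum algorithm samples with error $o(1)$ using*
$$O\big(L^{td/2+5}\log^3L\big)$$
*value queries of $O(L^3)$ bits.*

(iii) *(Quantum lower bound) For fixed $k$, every quantum sampler needs $\Omega\big(L^{td/2}/(b\log L)\big)$ queries to a $b$-bit $k$-jet oracle.*

(iv) *(Local oracles) With the best local oracle, the classical complexity is $\Theta(L^{(t-1)d})$ and the quantum complexity is $\Theta(L^{(t-1)d/2})$.*

| Oracle access | Classical | Quantum |
|---|---|---|
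| jets of fixed order | $L^{td-o(1)}$ | $L^{td/2+O(1)}$ |
| best local oracle | $\Theta(L^{(t-1)d})$ | $\Theta(L^{(t-1)d/2})$ |

*Table 1: Query complexities on $\mathcal G_\beta$. The upper right entry uses the $\Theta(L^3)$-bit queries of (ii).*

The first row gives a separation whenever $td>10$. In particular, it holds for analytic potentials in every dimension $d\ge11$.

The comparison made in [1] corresponds to the upper right and lower left entries, and it has a threshold at Gevrey order two. If $(t-2)d>10$, quantum value queries beat every classical algorithm with every local oracle. If $(2-t)d>6$, a classical algorithm with a suitable local oracle beats every quantum algorithm with $O(L^3)$-bit jets of fixed order.

**Theorem 2.** (a) *Let $V\in\mathcal G$ be arbitrary. Set $\Phi(x)=\sum_{j=1}^d\operatorname{Re}(\zeta_je^{-2\pi\mathrm ix_j})$, with $\zeta_j$ independent and uniform in the complex disc of radius $\beta^{-1/(8d)}$. With probability $1-O(\beta^{-1/8})$, the potential $V+\Phi$ lies in $\mathcal G_\beta$, with $C$ replaced by $C+1$.*

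(b) *All bounds of Theorem 1 hold, with $L=\log(1/\varepsilon)$, for finding $x$ with $V(x)\le\min V+\varepsilon$ with probability $9/10$ on the whole ball $\mathcal G$.*

Since $V$ is $O(1)$-Lipschitz, $\int e^{-\beta V}=\Omega(\beta^{-d}e^{-\beta\min V})$. Hence
$$\pi_V(\text{low points})=1-O(\beta^de^{-L^2}).\tag{1}$$
A sampler therefore outputs a low point with probability at least $4/5$. We prove all lower bounds for this weaker task.

## Classical lower bounds from finite-jet oracles

An analytic bump has tails, and an exact query to a tail can reveal its position. We hide the tails under a Gaussian field. The resulting relative-entropy calculation is of the kind used in adaptive sensing [8].

**Lemma 3.** *Let $G$ be a standard Gaussian vector in an $N$-dimensional Euclidean space, and let $a$ be an independent random index. Suppose unit vectors $\varphi_a$ and patches $\Omega_a\subset\mathbb T^d$ satisfy*
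$$\mathbb E_a\langle e,\varphi_a\rangle^2=1/N\ \text{ for every unit vector }e,\qquad \sup_x\Pr_a(x\in\Omega_a)\le1/8 .$$
*Let $\kappa\ge1$. If an algorithm makes $Q$ exact adaptive linear measurements of $G-\kappa\varphi_a$ and outputs a point of $\Omega_a$ with probability at least $5/8$, then $Q\ge N/\kappa^2$.*

*Proof.* We may assume $Q\le N$ and, by Gram–Schmidt, that the measurement vectors $e_1,\dots,e_Q$ are orthonormal. Let $\mathbb P_a$ be the law of the seed and transcript on input $G-\kappa\varphi_a$, and $\mathbb P_\varnothing$ their law on input $G$. Given the past, the $i$-th answer is Gaussian with variance one. Its mean is $-\kappa\langle e_i,\varphi_a\rangle$ under $\mathbb P_a$ and zero under $\mathbb P_\varnothing$. The chain rule gives
$$\mathbb E_a\,\mathrm{KL}(\mathbb P_\varnothing\|\mathbb P_a)=\frac{\kappa^2}{2}\,\mathbb E_\varnothing\sum_i\mathbb E_a\langle e_i,\varphi_a\rangle^2=\frac{\kappa^2Q}{2N}.$$
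Under $\mathbb P_\varnothing$ the success probability is at most $1/8$, so $\mathbb E_a\mathrm{TV}(\mathbb P_\varnothing,\mathbb P_a)\ge1/2$. The inequalities of Pinsker and Jensen finish the proof. ∎

## Hard instances: bumps in a fixed Gevrey ball

Put $m=\lfloor c_0L^t\rfloor$ and $N=(2m+1)^d$, with $c_0>0$ small. Let $W$ be a trigonometric polynomial of degree at most $2m$ in each variable, with $|W|\le2$. Bernstein's inequality and the bound $x^k\le(k!)^t\exp(tx^{1/t})$ give
$$|\partial^\gamma W|\le2(4\pi m)^{|\gamma|}\le2e^{dt(4\pi mr)^{1/t}}(\gamma!)^tr^{-|\gamma|}\le2\beta^{1/10}(\gamma!)^tr^{-|\gamma|}.\tag{2}$$
Thus $\beta^{-1/5}W\in\mathcal G$.

Give the real trigonometric polynomials of degree at most $m$ in each variable the inner product $N\int fg$. The reproducing kernel of this space is the normalized Dirichlet kernel
$$\varphi_a(x)=\prod_{j=1}^d\frac{\sin((2m+1)\pi(x_j-a_j))}{(2m+1)\sin(\pi(x_j-a_j))}.$$
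That is, $\langle f,\varphi_a\rangle=f(a)$ and $\|\varphi_a\|=1$. We use its standard estimates, valid for a constant $c>0$:
$$1-|\varphi_a(x)|\ge c\min\{1,m^2|x-a|^2\},\qquad-\nabla^2\varphi_a(a)\succeq cm^2I.\tag{3}$$

**Proof of the lower bound in (i).** Take $a$ uniform in $\mathbb T^d$, $G$ standard Gaussian in this space, and
$$V=\beta^{-1/5}W,\qquad W=G/\kappa-\varphi_a .$$
Each $G(x)$ is standard normal. By Bernstein's inequality, $\|G\|_\infty$ is at most twice the maximum of $|G|$ on a grid of $O(N)$ points. For any small constant $\eta>0$, we can therefore choose $\kappa=O(\sqrt{\log N})$ so that $\|G\|_\infty\le\eta\kappa$ with probability $1-o(1)$.

On this event every low point has $\varphi_a(x)\ge1-3\eta$, so $|x-a|=O(\sqrt\eta/m)$ by (3). At such a point, (3) and Bernstein's inequality give $\nabla^2W(x)\succeq(c-O(\sqrt\eta))m^2I$. For small $\eta$ it follows that $V\in\mathcal G_\beta$ and that all low points lie in the ball $\Omega_a$ of radius $1/m$ about $a$.

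For unit $e$ we have $\mathbb E_a\langle e,\varphi_a\rangle^2=\int e^2=1/N$, so Lemma 3 applies. A $k$-jet consists of at most $(k+1)^d$ linear measurements, and the bound follows. ∎

**Proof of (iii).** We convert queries into communication, following [9]. Razborov [10] proved that deciding whether two subsets of an $N$-element set intersect requires $\Omega(\sqrt N)$ qubits of communication with bounded error.

As $a$ ranges over the $N$ points of the grid of spacing $1/(2m+1)$, the $\varphi_a$ form an orthonormal basis. Hence $\sum_a\varphi_a^2=1$. Give Alice and Bob subsets $X,Y$ of this grid, and set
$$V=\beta^{-1/5}W,\qquad W=-\sum_{a\in X}\varphi_a^2-\sum_{a\in Y}\varphi_a^2 .$$
Suppose $X\cap Y=\{a\}$. Then $W\ge-1-\varphi_a^2$, with equality at $a$. By (3), $\nabla^2W(a)\succeq2cm^2I$ and every low point is within $o(1/m)$ of $a$. By (2), $V\in\mathcal G_\beta$. Rounding a low point to the grid gives $a$.

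Each player rounds the jet of their own summand of $V$ to the nearest multiple of $2^{-b}$. The sum is a valid oracle $J$. To simulate a query, Alice sends the query register to Bob, who appends his summand and returns it. Alice applies $J$ and sends the registers back for Bob to uncompute and return. This costs $O(b)$ qubits.

For general $X,Y$ we isolate a common element as in [11]. For each $i=0,\dots,\lceil\log_2N\rceil$, Alice keeps each element of $X$ independently with probability $2^{-i}$. The players run the algorithm and check whether the proposed element lies in both sets. If $X\cap Y\ne\emptyset$, some $i$ leaves exactly one common element with probability at least $1/(2e)$. After $O(1)$ repetitions, a $T$-query algorithm thus decides disjointness with $O((Tb+\log N)\log N)$ qubits. This proves (iii). ∎

**Proof of the lower bounds in (iv).** For $t=1$ they are trivial, so let $t>1$. Rescaling a fixed bump would shrink its Gevrey radius. We use the classical infinite-convolution construction [12, §1.3] instead. Put
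$$q=\lfloor L/(10dt)\rfloor,\qquad\nu_j=r\max(j,q)^{-t},\qquad w=2\sum_{j\ge1}\nu_j=\Theta(L^{1-t}).$$
Let $\chi$ be the convolution of $\mathbf 1_{[-w,w]}$ with the uniform probability densities on all the intervals $[-\nu_j,\nu_j]$. Then $0\le\chi\le1$, $\chi=1$ on $[-w/2,w/2]$, and $\chi=0$ outside $[-3w/2,3w/2]$. Placing one derivative on each of the first $k$ densities gives
$$|\chi^{(k)}|\le\prod_{j\le k}\nu_j^{-1}\le(q^q/q!)^t(k!)^tr^{-k}\le e^{tq}(k!)^tr^{-k}.$$
By Leibniz's rule, multiplying $\chi$ by $\cos2\pi x$ increases the last bound by a factor of at most $e^{2\pi r}$. Therefore
$$V_a(x)=-\beta^{-1/5}\prod_{j=1}^d\chi(x_j-a_j)\cos2\pi(x_j-a_j)$$
lies in $\mathcal G$. Its low points are within $O(L\beta^{-2/5})$ of $a$. There the cutoffs equal one and the Hessian is $\Omega(\beta^{-1/5})I$, so $V_a\in\mathcal G_\beta$.

Choose $M'=\Theta(w^{-d})$ translates with disjoint closed supports. As in [1], a local query is answered by knowing whether the translate containing the query point is the planted one. Finding a low point thus solves unstructured search on $M'$ items. This requires $\Omega(M')$ classical or $\Omega(\sqrt{M'})$ quantum queries [13]. ∎

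## The quantum upper bound

The algorithm assigns each well to a homotopy path and uses quantum search to select a path with the right probability. Some paths may take many more steps than others. Variable-time search pays the square root of the sum of their *squared* costs, and the main step is to bound that sum for every input.

The closest precedent is the univariate path-lifting analysis of Kim, Martens and Sutherland [14]. They bound the mean cost through the branch points that limit each inverse branch, and we borrow that idea. We need a multivariate second-moment version that tolerates exponentially small perturbations of a worst-case system. The multivariate analyses [15, 16] treat random systems, or have cost polynomial in the inverse size of the perturbation.

From here on, $\|\cdot\|$ denotes the maximum norm and the operator norms it induces.

### Reduction to wells and Taylor polynomials

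**Lemma 4.** *A potential $V\in\mathcal G_\beta$ has $O(\beta^{d/4})$ wells $x_i$. Let $H_i=\nabla^2V(x_i)$. Then $\pi_V$ is within $o(1)$ in total variation of the mixture of the Gaussians $\mathcal N(x_i,(\beta H_i)^{-1})$, reduced modulo $\mathbb Z^d$, with weights proportional to $e^{-\beta V(x_i)}(\det H_i)^{-1/2}$.*

*Proof.* Third derivatives are bounded, so $\nabla^2V\succeq\frac12\beta^{-1/4}I$ within Euclidean distance $c\beta^{-1/4}$ of a well, for some constant $c>0$. That ball contains no other critical point, which gives the count.

On the sphere of radius $\varrho=3L\beta^{-3/8}$ about a well, we have $V\ge\min V+9L^2/(4\beta)$. Each component of the open set of low points contains a well, so it lies inside one of these disjoint spheres. Inside each sphere, $\beta V$ differs from its quadratic Taylor polynomial by $O(\beta\varrho^3)=o(1)$. The corresponding Gaussian has covariance at most $\beta^{-3/4}I$, so it has mass $1-o(1)$ there. Now apply (1). ∎

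Set
$$n=\lceil(d+10)\log_2\beta\rceil,\qquad h=1/\lceil A_0n^{t-1}\rceil,$$
with $A_0$ a large constant. Partition the torus into $M=(2/h)^d=O(L^{(t-1)d})$ cells $x_c+h[-\frac14,\frac14)^d$, using a uniformly random shift of the grid. For a given cell, put $f(u)=V(x_c+hu)$ and let $P$ be its Taylor polynomial of degree $n$ at $0$. For $1\le k\le n+1$,
$$\sum_{|\gamma|=k}\frac{\sup|\partial^\gamma f|}{\gamma!}\le C\Big(\frac{dhk^{t-1}}r\Big)^k\le8^{-k}.\tag{4}$$
Taylor's theorem gives
$$|f(u)-P(u)|\le(\|u\|/8)^{n+1}\quad(u\in\mathbb R^d),\qquad\|f-P\|_{C^2([-1,1]^d)}=O(n^28^{-n}).\tag{5}$$

**Proof of the upper bounds in (i) and (iv).** A uniform approximation of $V$ with error $o(1/\beta)$ determines $\pi_V$ up to $o(1)$. By (5), one $n$-jet per cell provides such an approximation. So do the values at $(n+1)^d$ tensor Chebyshev nodes per cell, since their Lebesgue constant is $O(\log^dn)$.

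For the quantum bound we use the standard exponential race. If $E_j$ are independent unit exponential variables and $w_j\ge0$ are weights, the index minimizing $E_j/w_j$ has law proportional to $w_j$. One sufficiently precise $n$-jet determines the approximate Gibbs weight of a cell. Quantum minimum finding [17] selects the winning cell with $O(\sqrt M)$ queries and error at most $1/20$. We then sample from the approximate density on that cell. ∎

With value queries, this last method costs $\sqrt M\,n^d=O(L^{(t+1)d/2})$, which gains nothing at $t=1$. To prove (ii) we must work with $P$ without learning it.

**Lemma 5.** *For every fixed $A$, the quantities $P,\nabla P,\nabla^2P$ can be computed to error $2^{-An^2}$ at any $z\in\mathbb C^d$ with $\|z\|\le3$, using $O(n^2)$ value queries of $O(n^3)$ bits.*

*Proof.* For real $v$ with $\|v\|\le8$, query $f(l\eta v)$ for $l=0,\dots,n$, where $\eta=2^{-A'n^2}$. By (5), the answers approximate $P(l\eta v)$ within $(n\eta)^{n+1}+O(2^{-b})$. Lagrange extrapolation to $P(v)$ has weights of modulus at most $\eta^{-n}$. Its error is therefore at most
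$$(n+1)\big(n^{n+1}\eta+O(\eta^{-n}2^{-b})\big).$$
For $z=u+\mathrm iv$ with $\|z\|\le4$, compute $P(u+(l/n)v)$ in this way for $l=0,\dots,n$, and extrapolate to $P(u+\mathrm iv)$. These weights have modulus at most $(2n)^n$.

By (4), the derivatives of $P$ of order at most three are bounded on $\|z\|\le4$. Finite differences thus give $\nabla P$ and $\nabla^2P$ from $O(1)$ values of $P$. It remains to take $A'$ large enough and then $b=O(n^3)$ large enough. ∎

### A second-moment bound for homotopy paths

For each cell define $F:\mathbb C^d\to\mathbb C^d$ by
$$F_i(z)=z_i^{2n}+\partial_iP(z).$$
The added monomial is negligible on the cell, but it controls all complex solutions. Choose $y_0$ uniformly in the complex polydisc $\|y_0\|\le4^{-n}$, and independently choose $\theta$ uniformly in $[0,2\pi)$. The same choice is used for all cells. We follow the solutions of
$$F(z)=y(\tau):=y_0+e^\tau\mathbf 1,\qquad\mathbf 1=(1,\dots,1),\tag{6}$$
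along the segment $S$ from $\tau_+=1+\mathrm i\theta$ to $\tau_-=-n\log4+\mathrm i\theta$.

By (4), $\|F(z)\|\ge\|z\|^{2n}-\|z\|^n$ when $\|z\|\ge1$. So $F$ is proper, and all solutions of (6) with $\operatorname{Re}\tau\le2$ satisfy $\|z\|\le2$. On that polydisc, (4) also gives $\|\nabla P\|\le1/4$ and $\|\nabla^2P\|\le1$.

For each vector $\omega$ of $2n$-th roots of unity, the map
$$z\longmapsto\Big(\omega_ie^{\tau_+/2n}\big(1+e^{-\tau_+}(y_{0,i}-\partial_iP(z))\big)^{1/2n}\Big)_{i=1}^d\tag{7}$$
sends this polydisc into itself and has Lipschitz constant $O(1/n)$. The fixed points for different $\omega$ are distinct, and they are exactly the solutions of (6) at $\tau_+$. There are thus $D=(2n)^d$ starting points per cell. We index them by pairs $j=(\text{cell},\omega)$. The number of indices is $MD=O(L^{td})$. Put $\delta=1/(nMD)=n^{-O(1)}$.

**Proposition 6.** *For every $V\in\mathcal G$ and every shift of the grid, the following hold with probability $1-o(1)$.*

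(a) *Each starting point extends to a holomorphic solution $z_j(\tau)$ on the strip $|\operatorname{Im}\tau-\theta|<\delta$. In each cell, these branches list every solution of (6) exactly once.*

(b) *$\|DF(z_j(\tau))^{-1}\|\le2^{O(n)}$ for every $j$ and every $\tau$ within $\delta/4$ of $S$.*

(c) *For $\tau\in S$, let $R_j(\tau)\in[\delta,1]$ be the radius of convergence of $z_j$ at $\tau$, capped at $1$. The lengths $\ell_j=\int_S|d\tau|/R_j(\tau)$ satisfy*
$$\sum_j\ell_j^2=O(n^2MD).$$

*Proof.* We first count the ramification points in one cell. By Sard's theorem, $(y_{0,i}-y_{0,1})_{i\ge2}$ is almost surely a regular value of $(F_i-F_1)_{i\ge2}$. Then
$$\Gamma=\{z:F(z)-y_0\in\mathbb C\mathbf 1\}$$
is a smooth curve. Define $s:\Gamma\to\mathbb C$ by $F(z)=y_0+s(z)\mathbf 1$. This map is proper, hence nonconstant on each component. It is ramified exactly where $\det DF=0$.

At a ramification point $p$ of index $e_p\ge2$, choose a local parameter $w$ with $s-s(p)=w^{e_p}$. Differentiating $F(z(w))=y_0+s\mathbf 1$ and multiplying by the adjugate gives
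$$\det DF\cdot z'(w)=e_pw^{e_p-1}\operatorname{adj}(DF)\mathbf 1 .$$
Since $z'(0)\ne0$, the determinant vanishes on $\Gamma$ to order at least $e_p-1$ at $p$. Apply Bézout's inequality to the $d-1$ equations of $\Gamma$ together with $\det DF=0$. We obtain
$$\sum_pe_p\le2\sum_p(e_p-1)\le2(2n)^{d-1}d(2n-1)\le2dD.\tag{8}$$

*Part (a).* Over all cells there are at most $dMD$ nonzero branch values $s(p)$, and they do not depend on $\theta$. With probability $1-O(1/n)$, each has argument at distance at least $\delta$ from $\theta$. Call this event $\mathcal E$. On $\mathcal E$, the solutions of (6) form an unramified covering of the simply connected strip. This proves (a).

*Part (b).* The real Jacobian of $F$ is $|\det DF|^2$. The image under $F$ of the set $\{\|z\|\le2,\ |\det DF|\le8^{-dn}\}$ therefore has volume at most $8^{-2dn}(4\pi)^d$. For fixed $\tau$, the point $y(\tau)$ lies in this image with probability at most $4^{d-dn}$. Take a union bound over all cells and a $\delta/4$-net of $S$, which has $n^{O(1)}$ points. With probability $1-o(1)$, every solution over a net point has $|\det DF|>8^{-dn}$.

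Let $B_0=2^{O(n)}$ exceed $|\det DF|$ on $\|z\|\le2$. On $\mathcal E$, the function $\log\big(B_0/|\det DF(z_j(\tau))|\big)$ is positive and harmonic on the disc of radius $\delta$ about each net point. It is $O(n)$ at the centre. By Harnack's inequality it is $O(n)$ on the concentric disc of radius $\delta/2$. Cramer's rule gives (b).

*Part (c).* Fix $\tau\in S$ and suppose $R_j(\tau)<1$. By properness, $z_j$ has a limit in $\Gamma$ at each boundary point of its disc of convergence. If none of these limits were ramified, $z_j$ would extend to a larger disc. Charge $j$ to a ramified limit $p$. Then $R_j(\tau)=|\tau-\tau_p|$, where $\tau_p$ is the logarithm of $s(p)$ with imaginary part nearest $\theta$.

At most $e_p$ indices are charged to $p$. Indeed, these branches share a disc and all tend to $p$ at $\tau_p$. By the identity theorem, they take distinct values at any point of the disc over which $s$ is unramified. Near $p$, the map $s$ is only $e_p$-to-one. Hence
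$$\sum_jR_j(\tau)^{-2}\le MD+\sum_p\frac{e_p}{|\tau-\tau_p|^2},$$
where $p$ ranges over the ramification points of all cells with $s(p)\neq0$. Integrating along $S$,
$$\sum_j\int_S\frac{|d\tau|}{R_j(\tau)^2}\le|S|\,MD+\sum_p\frac{\pi e_p}{|\operatorname{Im}\tau_p-\theta|}.$$
By (8), the last sum multiplied by the indicator of $\mathcal E$ has expectation over $\theta$ at most $2dMD\log(\pi/\delta)=O(MD\log n)$. By Markov's inequality, the sum is at most $nMD$ with probability $1-o(1)$. Finally $|S|=O(n)$, and Cauchy–Schwarz gives $\ell_j^2\le|S|\int_SR_j^{-2}|d\tau|$. ∎

### Following one path

High-order Taylor predictors are a familiar tool in certified continuation [18]. Taking the order proportional to $n$ absorbs the exponentially large condition number in (b).

**Lemma 7.** *On the event of Proposition 6, a deterministic procedure given $j$ computes $z_j(\tau_-)$ to error $8^{-n}$. It uses $O((1+\ell_j)n^3\log n)$ value queries of $O(n^3)$ bits.*

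*Proof.* Write $z=z_j$. Choose $B=2^{O(n)}$ with $B\ge2^n$ that bounds the inverses in (b), and also bounds $F,DF,D^2F$ on the polydisc of radius $8$. If $\tau$ is within $\delta/4$ of $S$ and $\|v-z(\tau)\|\le1/(2B^2)$, Taylor's formula gives
$$\|v-z(\tau)\|\le2B\,\|F(v)-y(\tau)\|.\tag{9}$$
Under the same conditions $\|DF(v)^{-1}\|\le2B$, and a Newton step from $v$ has error at most $B^2\|v-z(\tau)\|^2$. Small evaluation errors are amplified by at most $B^{O(1)}$. So from initial error $1/(4B^2)$, we reach any prescribed accuracy $2^{-O(n^2)}$ with $O(\log n)$ uses of Lemma 5.

We maintain an approximation to $z(\tau_0)$ with error $B^{-3}$ at the current point $\tau_0\in S$. At $\tau_+$, it is supplied by $O(n)$ iterations of (7). Write $z(\tau)=\sum_ka_k(\tau-\tau_0)^k$ and $R=R_j(\tau_0)$. The series solves (6) throughout the disc of radius $R$, so it is bounded by $2$ there and $\|a_k\|\le2R^{-k}$.

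*Computing coefficients.* Put $K=\lceil7\log_2B\rceil$ and $\varrho=B^{-3}$. At the $K$ points $\tau_0+\varrho e^{2\pi\mathrm il/K}$, the branch differs from $z(\tau_0)$ by at most $4\varrho/\delta$. Newton's method from our approximation therefore computes it there to error $(\varrho/4)^K$. The discrete Cauchy formula yields coefficients $\hat a_k$, for $k<K$, with
$$\|\hat a_k-a_k\|\le4^{-K}+\sum_{l\ge1}\|a_{k+lK}\|\varrho^{lK}\le4^{-K}+4(\varrho/\delta^2)^K\le2^{-K}.$$
This costs $O(n^3\log n)$ queries.

*Choosing the step.* Let $\sigma$ be the largest of $1,\frac12,\frac14,\dots$ such that $\|\hat a_k\|\le3\sigma^{-k}$ for all $k<K$. Every candidate that is at most $R$ passes this test, so $\sigma\ge R/2$. Advance along $S$ by $\sigma/4$, or to $\tau_-$ if it is nearer, and evaluate $\sum_{k<K}\hat a_k(\tau-\tau_0)^k$ there.

*Correctness.* The step may exceed $R$, so we must show that it stays on the same branch. Let $\tilde z(\tau)=\sum_{k<K}a_k(\tau-\tau_0)^k$. The test implies $\|a_k\|\le4\sigma^{-k}$ for $k<K$, so $\|\tilde z\|\le8$ on $|\tau-\tau_0|\le\sigma/2$. On this disc the residual $F(\tilde z(\tau))-y(\tau)$ is bounded by $2B$, and it vanishes to order $K$ at $\tau_0$. By Schwarz's lemma, it is at most $2B\cdot2^{-K}\le2B^{-6}$ on the disc of radius $\sigma/4$.

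Along the step, (9) now shows that $\|\tilde z-z\|$ takes no value in the interval $(4B^{-5},1/(2B^2)]$. It is continuous and starts at zero, so it stays at most $4B^{-5}$. Replacing $a_k$ by $\hat a_k$ adds at most $2B^{-7}$. The approximation with error $B^{-3}$ is therefore maintained.

*Number of steps.* The function $R_j$ is $1$-Lipschitz on $S$. Every full step has length at least $R/8$, so it contributes at least $1/9$ to $\ell_j$. There are at most $1+9\ell_j$ steps. ∎

### Selecting a well

We use variable-time search in the form proved by Ambainis, Kokainis and Vihrovs [19]. Suppose that each of $N'$ bits is computed by a deterministic procedure, the $j$-th using $t_j$ queries, and that only a bound $T\ge\sum_jt_j^2$ is known. Then $O(\sqrt T\log N')$ quantum queries suffice to find a bit equal to one, or to report that there is none, with probability at least $2/3$.

**Proof of Theorem 1(ii).** Put $\epsilon=2^{-n}\le\beta^{-d-10}$. By Lemma 4 and the random shift, with probability $1-O(\beta^{d/4+2}\epsilon)$ no well is within $h\beta^2\epsilon$ of a cell boundary. Assume this and the event of Proposition 6. The algorithm is stopped at its query budget in all cases.

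*Endpoints and wells.* Let $\hat z_j$ be the computed endpoint and $u_j=\operatorname{Re}\hat z_j$. *Accept* $j$ if
$$\|\operatorname{Im}\hat z_j\|\le\epsilon,\qquad\|u_j\|\le\tfrac14,\qquad\nabla^2P(u_j)\succeq\beta^{-1}I,$$
where the Hessian is computed by Lemma 5 and symmetrized.

On $\|z\|\le1/3$, the derivatives $DF$ and $D^2F$ are $O(1)$. At real points of this polydisc, (5) gives $F=\nabla f+O(4^{-n})$ and $DF=\nabla^2f+O(4^{-n})$. Also $y(\tau_-)=O(4^{-n})$. The quantitative inverse function theorem gives two facts.

1. If $j$ is accepted, then $\nabla f(u_j)=O(\epsilon)$. Hence $f$ has a local minimizer $u^*$ within $O(\beta\epsilon)$ of $u_j$, with $\nabla^2f(u^*)\succeq(3\beta)^{-1}I$.
2. Let $u^*$ be any local minimizer with this Hessian bound and $\|u^*\|\le0.3$. Then $F(z)=y(\tau_-)$ has exactly one solution within $\beta^{-2}$ of $u^*$, and that solution is within $O(\beta4^{-n})$ of $u^*$.

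At a well, $\nabla^2f\succeq h^2\beta^{-1/4}I\succeq2\beta^{-1}I$. By these two facts, Proposition 6(a) and the distance to the cell boundaries, every well corresponds to exactly one accepted index.

For accepted $j$, compute
$$\hat x_j=x_c+hu_j,\qquad\hat H_j=h^{-2}\nabla^2P(u_j),\qquad w_j=e^{-\beta P(u_j)}(\det\hat H_j)^{-1/2},$$
and put $w_j=0$ otherwise. The position, value and Hessian differ from those of the corresponding minimizer of $V$ by $O(\beta^2\epsilon)$. So $w_j$ equals the weight of Lemma 4 up to a factor $1+o(1)$, and the corresponding Gaussians are $o(1)$ apart in total variation.

Accepted indices that do not correspond to wells have total weight $O(MD\,\beta^{d/2}e^{-L^2})e^{-\beta\min V}$. A global minimizer has weight $\Omega(e^{-\beta\min V})$, so these indices are negligible. By Lemma 4, it suffices to draw $j$ with probability proportional to $w_j$ and to output a sample of $\mathcal N(\hat x_j,(\beta\hat H_j)^{-1})$.

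*Drawing the index.* Draw independent unit exponentials $E_j$ classically. We need the index minimizing $E_j/w_j$. Let $U=\sum_jw_j$, and let $T_1<T_2$ be the two smallest ratios. Then $UT_1$ is a unit exponential. By memorylessness, $U(T_2-T_1)$ stochastically dominates a unit exponential. Since $|\log U|=O(\beta)$, with probability $1-o(1)$ we have
$$|\log T_1|<\beta^2,\qquad\log T_2-\log T_1>1/\beta .$$
Bisection on a threshold $\lambda$ therefore identifies the winner through $O(L)$ searches for an index with $\log(E_j/w_j)\le\lambda$. Repeating each search $O(\log L)$ times makes the total error $o(1)$.

Once the classical randomness is fixed, testing an index is deterministic. By Lemma 7 and Proposition 6(c), the costs satisfy
$$\Big(\sum_jt_j^2\Big)^{1/2}=O\big(n^4\log n\,\sqrt{MD}\big).$$
Each search thus costs $O(L^{td/2+4}\log^2L)$ queries, and the total is $O(L^{td/2+5}\log^3L)$. ∎

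### Arbitrary potentials

**Proof of Theorem 2.** (a) Put $\sigma=\beta^{-1/(8d)}$. Since $(2\pi)^k\le e^{2\pi r}k!\,r^{-k}$ and $\sigma\to0$, we have $V+\Phi\in\mathcal G^t(C+1,r)$. A point $x$ is critical for $V+\Phi$ exactly when
$$\zeta_j=e^{2\pi\mathrm ix_j}\big(v_j-\mathrm i\,\partial_jV(x)/2\pi\big),\qquad j=1,\dots,d,$$
for some $v\in[-\sigma,\sigma]^d$. In that case the Hessian of $V+\Phi$ at $x$ is $H=\nabla^2V(x)-4\pi^2\operatorname{diag}(v)$. Differentiation shows that the map $(x,v)\mapsto\zeta$ has Jacobian $(2\pi)^{-d}|\det H|$.

At a well violating the Hessian condition, this Jacobian is $O(\beta^{-1/4})$. The bad fields therefore have volume $O(\beta^{-1/4}\sigma^d)$. Dividing by $(\pi\sigma^2)^d$ gives probability $O(\beta^{-1/8})$.

(b) For the lower bounds take $\beta=1/\varepsilon$, so that every $\varepsilon$-minimizer is low. For the upper bounds take $\beta=\varepsilon^{-16d}$ and sample from $\pi_{V+\Phi}$. Since $\Phi$ is known, each query is simulated by $O(1)$ queries to $V$, with one extra bit in the quantum case. Our samplers have error at most $1/20+o(1)$. By (a) and (1), with probability at least $9/10$ the output is low for $V+\Phi$. It then satisfies
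$$V(x)\le\min V+2d\varepsilon^2+(\log\beta)^2/\beta\le\min V+\varepsilon .\qquad∎$$

## Impact

A quantum query advantage for continuous Gibbs sampling requires neither compactly supported bumps nor a smoothness class that changes with the temperature. For potentials with nondegenerate wells, the ratio of the classical and quantum finite-jet exponents tends to two as $d$ grows, for every $t\ge1$. Analyticity removes the advantage over arbitrary local oracles, but in a fixed ball and large dimension that advantage is already lost for every $t<2$.

These results concern queries in fixed dimension, and we have not optimized the additive constants in the quantum exponent. For global minimization they cover the entire ball. For sampling with degenerate wells and no added field, the lower bounds still apply, but the best quantum value-query bound obtained here is $O(L^{(t+1)d/2})$. We leave open whether $L^{td/2+O(1)}$ is attainable in that case.
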